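# Forecast-Corrected Sharpness Aware Minimization in Federated Learning: Exact Round Complexity for Every Heterogeneity Modulus

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex federated methods such as FedSMOO are usually analyzed as if the disagreement between clients grew linearly with the distance the model travels. We allow an arbitrary concave growth profile $\psi$ and determine the minimax number of communication rounds up to universal constants, with no logarithmic gap. With $n$ of $m$ clients sampled per round and initial gap $\Delta$, the number of rounds needed for gradient norm of order $\epsilon$ is the time to see every client once, plus

$$\frac{\Delta}{\epsilon}\left[\frac1{\psi^{-1}(\epsilon)}+\frac1n\Bigg(\sum_{l\ge0:\,4^l\le m}\frac{16^l}{\psi^{-1}(2^l\epsilon)^2}\Bigg)^{1/2}\right].$$

The upper bound is attained by FedFore, which corrects local sharpness aware steps with gradients collected at forecasts of the future model. The lower bound holds for all randomized algorithms with any finite amount of local computation. For square-root growth, the optimal participation factor is $1+\sqrt{\ln m}/n$.

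## 1 Introduction

In federated learning (FL), a server minimizes the average of $m$ private losses while reaching only $n$ clients per round. Sun et al. (2023) proposed FedSMOO, which combines a dynamic regularizer with sharpness aware minimization (SAM). For $L$-smooth losses, their Theorem 4.1 bounds the mean squared gradient norm by order $\sqrt{m/n}\,L\Delta/T$, plus initialization and perturbation terms. It does not assume bounded heterogeneity.

The best known participation factor is now $1+\sqrt m/n$, and $L$ can be replaced by a Hessian similarity constant (Jiang et al., 2025). The factor $\sqrt m$ is optimal for gradient queries (Peng et al., 2026). These results describe clients whose gradients separate linearly at all distances. Smooth clients may separate much more slowly at long range, and clients with merely Hölder gradients fall outside these results.

We find the optimal rate for every growth profile. Each distance scale has its own cost, and these costs combine in the *Euclidean norm*. Treating the scales separately would add the costs and could lose a factor $\sqrt{\ln m}$. We avoid this loss by using the fact that a path of bounded speed cannot be hard to extrapolate at many scales at once.

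Our contributions are as follows.

- We propose FedFore and prove its rate for every concave heterogeneity modulus. The theorem allows stochastic gradients, finitely many local steps and any SAM perturbation rule of suitable radius. Lipschitz gradients are not required.
- We prove a matching lower bound for every modulus, every $n\le m$ and all randomized algorithms. It already holds for smooth clients.
- We settle the critical Hölder exponent $1/2$, where the optimal factor is $1+\sqrt{\ln m}/n$. We also characterize the moduli for which the factor stays bounded as $m\to\infty$.

## 2 Related Work

**FL:** Drift correction goes back to SCAFFOLD (Karimireddy et al., 2020) and FedDyn (Acar et al., 2021). Patel et al. (2022) and Jiang et al. (2025) combine variance reduction with local training on one client per round, as we do. The latter give the closest upper bound, $O(m/n+(1+\sqrt m/n)\delta\Delta/\epsilon^2)$ rounds under $\delta$-similarity, with an initial full synchronization. We do not claim this linear case as new.

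**SAM:** SAM is due to Foret et al. (2021), and Qu et al. (2022) brought it to FL. Our analysis accepts their local perturbation and the corrected one of FedSMOO.

**Variance reduction:** SPIDER (Fang et al., 2018) uses recursive estimates and normalized steps. Nested reference points appear in Zhou et al. (2018), and the telescoping principle is that of multilevel Monte Carlo (Giles, 2008). Arnold et al. (2019) use extrapolated queries to transport gradients. Our forecast lemma is a discrete relative of the square-function estimates of Dorronsoro (1985) and Jones (1990). Averaging over distinct sampled units is from Basu (1958).

**Lower bounds:** We use the zero-chain method of Carmon et al. (2020). Spreading a hidden direction over many components is the idea behind the dense weak hiding of Peng et al. (2026). Wu et al. (2026) extend it to Lipschitz derivatives of integer order $p\ge2$ and obtain the factor $m^{1-1/(2p)}$. Our construction must also handle adaptive local queries, control the modulus at all distances, and combine many scales.

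## 3 Rethinking the FedSMOO Algorithm

### 3.1 Preliminaries

We minimize $f=\frac1m\sum_{i=1}^m f_i$ on $\mathbb R^d$, where $m\ge2$, each $f_i$ is $C^1$, and $f(w^0)-\inf f\le\Delta$. A map $h$ *has modulus* $\psi$ if $\|h(x)-h(y)\|\le\psi(\|x-y\|)$ for all $x,y$.

Each round activates an independent, uniformly random set of $n$ clients. Let $\tau$ be the number of rounds until every client has appeared, and let $\bar\tau=\mathbb E\tau$. Since $\mathbb P(\tau>t)\le me^{-nt/m}$, we have $m/n\le\bar\tau\le1+\frac mn(1+\ln m)$.

For the lower bound, an *algorithm* is any randomized protocol of the following kind. Each active client sees everything from earlier rounds and makes at most $Q$ adaptive value-and-gradient queries to its own loss. The number $Q$ is arbitrary, but finite and independent of $d$. Messages, query points and the output are unrestricted.

### 3.2 Rethinking FedSMOO

The analysis of FedSMOO treats local subproblems as solved exactly. A client's dual variable is then its perturbed gradient at its last visit, about $m/n$ rounds earlier. The error in this correction is bounded by $L$ times the distance traveled since.

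We change two things. Corrections are built from information of all ages, with more clients contributing to the older parts. Clients also evaluate gradients where the model is expected to be when their replies are used.

## 4 Methodology

### 4.1 FedFore Algorithm

Let $w^t$ be the model at the start of round $t\in\{1,\dots,T\}$, and put $w^t=w^0$ for $t\le1$. Write $\widetilde\nabla f_i$ for an average of $B$ fresh stochastic gradients.

#### 4.1.1 Forecasting the Global Model

Let $T\ge2$ and $J=\lceil\log_2T\rceil$. Let $q$ be the least power of two with $q^2\ge J$, and put $q_j=\max\{1,2^j/q\}$. For $1\le j\le J$, define

$$P_j(t)=2w^{t-2^{j+1}}-w^{t-2^{j+2}},\qquad p_j(t)=P_j\big(q_j\lfloor t/q_j\rfloor\big).$$

Thus $P_j(t)$ is a linear forecast of $w^t$ made $2^{j+1}$ rounds ahead. Rounding the time only serves to shorten messages. Note that $p_J(t)=w^0$.

#### 4.1.2 Estimating the Global Gradient

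For $1\le j<J$ and $t>2^{j+1}$, put $t_j=2^j\lfloor t/2^j\rfloor$ and define the window

$$I_j(t)=\{t_j-2^j+1,\dots,t_j-2^{j-1}\}.$$

It has $2^{j-1}$ rounds and ends before round $t$. Both $p_j(t)$ and $p_{j+1}(t)$ are known before it starts. Since $t_{j+1}\le t_j$, the window $I_{j+1}(t)$ ends before $I_j(t)$ starts.

Let $U_j(t)$ be the set of distinct clients active during $I_j(t)$, and define

$$G_j(t)=\frac1{|U_j(t)|}\sum_{i\in U_j(t)}\Big[\widetilde\nabla f_i(p_j(t))-\widetilde\nabla f_i(p_{j+1}(t))\Big].\tag{1}$$

For $t\le2^{j+1}$ both forecasts equal $w^0$, and we set $G_j(t)=0$. Given an estimate $g^0$ of $\nabla f(w^0)$, we estimate $\nabla f(p_1(t))$ by

$$g^t=g^0+\sum_{j=1}^{J-1}G_j(t).$$

#### 4.1.3 Overview of the FedFore Algorithm

**Algorithm 1 (FedFore).** The inputs are $w^0,T,K,B$, a speed $v$ and a radius $r$. Put $\eta=v/K$.

1. **Warm-up.** Run rounds until every client has returned one $\widetilde\nabla f_i(w^0)$. Let $g^0$ be their average.
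2. **Rounds $t=1,\dots,T$.**
   - Each active client returns its term of (1) for every window in which it now appears for the first time. Target times with the same level and rounded time share one reply.
   - One active client $i$ sets $\lambda^t=\widetilde\nabla f_i(p_1(t))-g^t$ and $w^t_0=w^t$.
   - For $k=0,\dots,K-1$, it chooses any perturbation with $\|s^t_k\|\le r$ and computes, with $0/0=0$,
   $$\hat g^t_k=\widetilde\nabla f_i(w^t_k+s^t_k)-\lambda^t,\qquad w^t_{k+1}=w^t_k-\eta\,\hat g^t_k/\|\hat g^t_k\|.$$
   - It returns $w^{t+1}=w^t_K$. It also reports a candidate $(w^t_k,\|\hat g^t_k\|)$, with $k$ uniform among the $\lceil K/2\rceil$ steps of smallest $\|\hat g^t_k\|$.
3. **Output.** Return a candidate $\hat w$, uniform among the $\lceil T/2\rceil$ with the smallest reported norms.

A round lies in at most one window per level, and each window involves at most $q$ pairs of forecasts. Each client therefore exchanges $O(\log^{3/2}T)$ vectors per round.

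### 4.2 Theoretical Analysis

#### 4.2.1 Convergence Rate

**Assumption 1.** Each $h_i=\nabla f_i-\nabla f$ has modulus $\psi$, where $\psi$ is continuous, concave and nondecreasing, with $\psi(0)=0$.

**Assumption 2.** The gradient $\nabla f$ has a nondecreasing modulus $\omega$ with $\omega(0+)=0$.

**Assumption 3.** Given the past, each stochastic gradient is unbiased with variance at most $\sigma^2$. Different calls use independent samples.

The assumptions of Sun et al. (2023) imply these with $\psi(u)=2Lu$ and $\omega(u)=Lu$. The heterogeneity $\|h_i\|$ need not be bounded.

Fix $0<\epsilon<\sup\psi$ and put $l_*=\lfloor\log_4m\rfloor$. Define

$$\rho_l=\sup\{u:\psi(u)\le2^l\epsilon\},\qquad\gamma_l=\frac{4^l}{\rho_l},\qquad\Gamma=\Big(\sum_{l=0}^{l_*}\gamma_l^2\Big)^{1/2},\qquad\Lambda=\frac1{\rho_0}+\frac\Gamma n,$$

with $\gamma_l=0$ if $\rho_l=\infty$. Concavity gives $\rho_{l+1}\ge2\rho_l$. Also, $\psi(\rho_l)=2^l\epsilon$ whenever $\rho_l$ is finite.

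**Theorem 4.1.** *Let Assumptions 1–3 hold. Take $v=1/\Lambda$ and*

$$T\ge\max\{2,\Delta\Lambda/\epsilon\},\qquad\omega(v/K)\le\epsilon,\qquad r\le\rho_0,\qquad\omega(r)\le\epsilon,\qquad B\ge\max\{1,J\sigma^2/\epsilon^2\}.$$

*Then Algorithm 1 uses $\tau+T$ rounds, and $\big(\mathbb E\|\nabla f(\hat w)\|^2\big)^{1/2}\le830\,\epsilon$.*

#### 4.2.2 Lower Bound

Put $\mathcal T(\epsilon)=\bar\tau+\Delta\Lambda/\epsilon$.

**Theorem 4.2.** *There is a universal $c>0$ with the following property. Let $\Delta\ge\epsilon\rho_0$, and let an algorithm stop after $T\le c\,\mathcal T(\epsilon)$ rounds. Then there is an instance with exact oracles and gap at most $\Delta$, satisfying Assumption 1, on which*

$$\mathbb P\big(\|\nabla f(\hat w)\|\ge c\epsilon\big)\ge1/3.$$

*The instance can be chosen in either of the following ways.*

*(a) Every $f_i$ is $\epsilon/(2\rho_0)$-smooth.*

*(b) If $\psi(u)=2Lu^\nu$ with $0<\nu\le1$, every $\nabla f_i$ has modulus $Lu^\nu$. Here $c$ may depend on $\nu$.*

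For a class of instances, let $T^\star(\epsilon)$ be the least number of rounds in which some algorithm reaches gradient norm at most $\epsilon$, with probability at least $3/4$, on every instance.

**Corollary 4.3.** *Consider $L$-smooth clients with a given heterogeneity modulus $\psi(u)\le2Lu$ and gap at most $\Delta$, where $\Delta\ge\epsilon\rho_0$. For universal $c,C>0$,*

$$T^\star(C\epsilon)\le C\,\mathcal T(\epsilon),\qquad T^\star(c\epsilon)\ge c\,\mathcal T(\epsilon).$$

*The same holds for clients whose gradients have modulus $Lu^\nu$, with $\psi(u)=2Lu^\nu$ and $c$ depending on $\nu$.*

*Proof.* For the upper bound, apply Markov's inequality to $\tau$ and to $\|\nabla f(\hat w)\|^2$ in Theorem 4.1. The lower bound is Theorem 4.2. In the smooth case, $\epsilon=\psi(\rho_0)\le2L\rho_0$, so the instance in (a) is $L$-smooth. ∎

**Remark 4.4.** Evaluating $\Lambda$ gives the following optimal round counts, in addition to $\bar\tau$. Constants in the last row depend on $\nu$.

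| Modulus $\psi(u)$ | Order of $\Delta\Lambda/\epsilon$ |
|---|---|
| $\delta u$ | $\frac{\delta\Delta}{\epsilon^2}\big(1+\frac{\sqrt m}n\big)$ |
| $\min\{\delta u,\sqrt{\delta\zeta u}\}$, with $\epsilon\le\zeta\le\epsilon\sqrt m$ | $\frac{\delta\Delta}{\epsilon^2}\Big(1+\frac{\zeta}{n\epsilon}\sqrt{1+\ln\frac{\epsilon\sqrt m}\zeta}\Big)$ |
| $L\sqrt u$ | $\frac{L^2\Delta}{\epsilon^3}\big(1+\frac{\sqrt{\ln m}}n\big)$ |
| $Lu^\nu$, with $\nu\ne\frac12$ | $\frac{L^{1/\nu}\Delta}{\epsilon^{1+1/\nu}}\big(1+\frac{m^{\max\{0,\,1-1/(2\nu)\}}}n\big)$ |

The first row gives the rate $O((1+\sqrt m/n)L\Delta/T)$ after warm-up, under the assumptions of FedSMOO. The second row also lies within those assumptions and allows unbounded heterogeneity. There, the factor $\sqrt m$ in the best previous bound becomes $\sqrt{\ln m}$ at fixed $\zeta/\epsilon$.

**Remark 4.5.** Splitting the integral below at the points $\rho_l$, and using $\rho_{l+1}\ge2\rho_l$, gives

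$$\Gamma^2\asymp\epsilon^{-4}\int_{\rho_0}^\infty\min\{\psi(u)^2,m\epsilon^2\}^2\,\frac{du}{u^3}.$$

Hence $\Gamma$ stays bounded as $m\to\infty$ if and only if $\int_1^\infty\psi(u)^4u^{-3}\,du<\infty$.

## 5 Conclusion

The round complexity of nonconvex FL with client sampling is determined, up to constants in rounds and accuracy, by a Euclidean norm over the scales of the heterogeneity modulus. Forecasting the model attains it.

The guarantee is for FedFore rather than unmodified FedSMOO, and it uses polylogarithmically longer messages. We do not claim that its local sample count is optimal. The SAM radius shrinks with the target accuracy, and we make no claim about generalization. The lower bound is high-dimensional.

## A Proofs

### A.1 Proof of Theorem 4.1

#### A.1.1 Preliminary Lemmas

**Lemma A.1 (Sampling).** *Let $U$ be the union of $b$ independent active sets, where $b=1$ or $b$ is even, and put $N=nb$. Suppose $\sum_ia_i=0$ and $\|a_i\|\le A$ for all $i$. Then $\bar a_U=|U|^{-1}\sum_{i\in U}a_i$ has mean zero, and*

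$$\mathbb E\|\bar a_U\|^2\le A^2\min\{1/N,\;2m/N^2\}.$$

*Proof.* Given its size, $U$ is uniform. So the mean is zero and $\mathbb E\|\bar a_U\|^2=\kappa(b)\mathcal V$, where

$$\mathcal V=\frac1m\sum_i\|a_i\|^2,\qquad\kappa(b)=\mathbb E\frac{m-|U|}{(m-1)|U|}.$$

Given $U$, all its members have the same expected number of appearances. Thus $\bar a_U$ is the conditional expectation of the average over all $N$ appearances. That average has second moment at most $\mathcal V/N$, so $\kappa(b)\le1/N$. This settles $b=1$, since then $N\le m$.

For even $b$, let $U'$ be the union of the first $b/2$ sets. We have $|U|\ge|U'|$ and $\mathbb E[m-|U|\mid U']=(m-|U'|)(1-n/m)^{b/2}$. Therefore

$$\kappa(b)\le\kappa(b/2)e^{-N/(2m)}\le\frac2Ne^{-N/(2m)}\le\frac{2m}{N^2}.\qquad∎$$

**Lemma A.2 (Forecasts).** *Put $u_j(t)=\|p_j(t)-p_{j+1}(t)\|$. On every run,*

$$\frac1T\sum_{t=1}^T\sum_{j=1}^{J-1}4^{-j}u_j(t)^2\le(21v)^2.$$

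*Proof.* Each round moves the model by at most $v$. For this proof, freeze the path after time $T$. Put

$$A_D(t)=\frac{w^t-w^{t-D}}D,\qquad S_D=\sum_{t\in\mathbb Z}\|A_D(t)\|^2.$$

Then $S_1\le Tv^2$ and $A_{2D}(t)=\frac12(A_D(t)+A_D(t-D))$. The parallelogram law gives

$$\sum_t\|A_D(t)-A_D(t-D)\|^2=4(S_D-S_{2D}).$$

For $D=2^{j+1}$, we have $w^t-P_j(t)=D(A_D(t)-A_D(t-D))$. Telescoping over powers of two yields

$$\sum_{t=1}^T\sum_{j=1}^J4^{-j}\|w^t-P_j(t)\|^2\le16Tv^2.$$

The sequence $P_j$ moves by at most $3v$ per round, so $\|p_j(t)-P_j(t)\|\le3v(q_j-1)\le3v2^j/q$. As $q^2\ge J$, Minkowski's inequality gives

$$\sum_{t=1}^T\sum_{j=1}^J4^{-j}\|w^t-p_j(t)\|^2\le(4+3)^2Tv^2.$$

Finally, $2^{-j}u_j\le2^{-j}\|w^t-p_j\|+2\cdot2^{-j-1}\|w^t-p_{j+1}\|$. A second use of Minkowski's inequality finishes the proof. ∎

**Lemma A.3 (Combining scales).** *Put $N_j=n2^{j-1}$ and $\kappa_j=\min\{1/N_j,2m/N_j^2\}$. For finitely many numbers $u_j\ge0$, $j\ge1$, put $\theta_j=u_j/N_j$. Then*

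$$\sum_j\kappa_j\psi(u_j)^2\le2\epsilon^2(1+2\Gamma\|\theta\|)^2.$$

*Proof.* The indices with $u_j\le\rho_0$ contribute at most $\epsilon^2\sum_j1/N_j\le2\epsilon^2$.

For $0\le l<l_*$, consider the indices with $\rho_l<u_j\le\rho_{l+1}$. If there are any, let $j_l$ be the smallest. They contribute at most

$$4^{l+1}\epsilon^2\cdot\frac2{N_{j_l}}\le8\epsilon^2\gamma_l\theta_{j_l}.$$

The indices $j_l$ are distinct. By Cauchy–Schwarz, these classes together contribute at most $8\epsilon^2\Gamma\|\theta\|$.

If $u_j>\rho_{l_*}$, concavity gives $\psi(u_j)\le2^{l_*}\epsilon u_j/\rho_{l_*}$. Since $m<4^{l_*+1}$, we obtain $\kappa_j\psi(u_j)^2\le8\epsilon^2\gamma_{l_*}^2\theta_j^2$.

The total is at most $\epsilon^2(2+8\Gamma\|\theta\|+8\Gamma^2\|\theta\|^2)$. ∎

#### A.1.2 Proof of the Theorem

**The global estimate.** Fix $t$. The error $g^t-\nabla f(p_1(t))$ is the warm-up error plus the errors

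$$G_j(t)-\big[\nabla f(p_j(t))-\nabla f(p_{j+1}(t))\big].$$

Each of these has mean zero given the history before its window, and is determined at the end of that window. The windows are disjoint and ordered, so all the errors are orthogonal in $L^2$.

Apply Lemma A.1 conditionally, with $a_i=h_i(p_j(t))-h_i(p_{j+1}(t))$. Oracle noise adds at most $2\sigma^2/B$ per level and $\sigma^2/B$ for the warm-up. Hence

$$\mathbb E\|g^t-\nabla f(p_1(t))\|^2\le2\epsilon^2+\mathbb E\sum_j\kappa_j\psi(u_j(t))^2.$$

By Lemma A.2, the time average of $\Gamma^2\|\theta(t)\|^2$ is at most $(42\Gamma v/n)^2\le42^2$. Lemma A.3 and Minkowski's inequality now give

$$\frac1T\sum_t\mathbb E\|g^t-\nabla f(p_1(t))\|^2\le(2+2\cdot85^2)\epsilon^2\le(121\epsilon)^2.\tag{2}$$

**The local direction.** Put $e^t_k=\hat g^t_k-\nabla f(w^t_k)$ and $x=w^t_k+s^t_k$. Then

$$e^t_k=[\nabla f(x)-\nabla f(w^t_k)]+[h_i(x)-h_i(p_1(t))]+[g^t-\nabla f(p_1(t))]+\xi-\xi',$$

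where $\xi,\xi'$ are minibatch errors with second moments at most $\epsilon^2$.

The first bracket has norm at most $\omega(r)\le\epsilon$. For the second, $\|w^t-p_1(t)\|\le8v+3v$ and $v\le\rho_0$. Thus $\|x-p_1(t)\|\le13\rho_0$, and concavity bounds that bracket by $13\epsilon$. Together with (2), this gives

$$\frac1{TK}\sum_{t,k}\mathbb E\|e^t_k\|^2\le(137\epsilon)^2.\tag{3}$$

**Descent and output.** Assumption 2 and $\omega(\eta)\le\epsilon$ give

$$f(w^t_{k+1})\le f(w^t_k)-\eta\|\hat g^t_k\|+\eta\|e^t_k\|+\eta\epsilon.$$

Sum over $t,k$ and use $\Delta/(Tv)\le\epsilon$. On every run,

$$\frac1{TK}\sum_{t,k}\|\hat g^t_k\|\le2\epsilon+\frac1{TK}\sum_{t,k}\|e^t_k\|.$$

Among $M$ nonnegative numbers, each of the smallest $\lceil M/2\rceil$ is at most twice the mean. So the selected direction has norm at most four times the left side. By (3), its root mean square is at most $4\cdot139\epsilon$.

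Given the trajectory, each pair $(t,k)$ is selected with probability at most $4/(TK)$. The selected error therefore has root mean square at most $2\cdot137\epsilon$. Adding the two bounds gives $830\epsilon$. ∎

### A.2 Proof of Theorem 4.2

We take $w^0=0$. Below, $C$ denotes universal constants and $C_\mu$ denotes constants depending only on $\mu$. Let $H(u)=u^2/2$ for $|u|\le1$ and $H(u)=|u|-1/2$ otherwise. Write $x_-=\max\{-x,0\}$ coordinatewise.

#### A.2.1 Preliminary Lemmas

**Lemma A.4 (Mixing).** *Let $\alpha$ take values in $[0,1]$, with $\|\nabla\alpha\|\le C/R$ and $\|\nabla^2\alpha\|\le C/R^2$. Suppose $\nabla\Phi_0$ and $\nabla\Phi_1$ are bounded by $G$ and have modulus $\Omega$, and $|\Phi_1-\Phi_0|\le M$. Then the gradient of $(1-\alpha)\Phi_0+\alpha\Phi_1$ is bounded by $G+CM/R$ and has modulus*

$$\Omega(u)+C(G+M/R)\min\{1,u/R\}.$$

*Proof.* The gradient is $(1-\alpha)\nabla\Phi_0+\alpha\nabla\Phi_1+(\Phi_1-\Phi_0)\nabla\alpha$. Over distance $u$, both $\alpha$ and $R\nabla\alpha$ change by at most $C\min\{1,u/R\}$. The difference $\Phi_1-\Phi_0$ changes by at most $2\min\{Gu,M\}$. Bound the changes term by term. ∎

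**Lemma A.5 (One scale).** *Let $0<\mu\le1/2$ and $2\le k\le m$, and let $N$ be a power of two. Put $\beta_k=\max\{1,\lfloor k/(2n)\rfloor\}$. For any finite $Q$ and any $p>0$, there is a random instance $F=\frac1m\sum_iF_i$ with the following properties.*

1. *$F(0)-\inf F\le C_\mu N$.*
2. *$\nabla F$ has modulus $C_\mu\min\{u,u^\mu\}$.*
3. *Each $\nabla F_i-\nabla F$ has modulus $C\sqrt k\min\{1,u\}$.*
4. *Every algorithm with query budget $Q$ and at most $N\beta_k$ rounds has $\|\nabla F(\hat w)\|\ge1/4$ with probability at least $1-p$.*

*Proof.* Fix nonnegative, nondecreasing $C^\infty$ functions $a,b,\phi$ whose derivatives vanish outside $[-3,3]$, such that

- $a=0$ on $(-\infty,1]$ and $a=1$ on $[3/2,\infty)$;
- $b=0$ on $(-\infty,1/2]$ and $b'\ge1$ on $[1,2]$;
- $\phi'=1$ on $[-2,2]$.

Partition the clients into $k$ groups, each of size at least $m/(2k)$. Let $g(i)$ be the group of client $i$, and let $c_i\le2k$ be $m$ divided by the size of that group.

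**Step 1: one block.** For $(z,y)\in\mathbb R^k\times\mathbb R$, define

$$V_0=\frac1k\sum_g\phi(\sqrt kz_g)+a\Big(\frac2k\sum_ga(\sqrt kz_g)\Big)\phi(y),$$

$$D^i_0=\frac1{\sqrt k}\Big(c_i\phi(z_{g(i)})-\sum_g\phi(z_g)\Big).$$

Then $\sum_iD^i_0=0$. The value, gradient and Hessian of $V_0$ are bounded by $C$. Those of $D^i_0$ are bounded by $C\sqrt k$.

We call the factor multiplying $\phi(y)$ the *gate*. It is $0$ if at most $k/2$ coordinates satisfy $\sqrt kz_g>1$. It is $1$ if at least $3k/4$ satisfy $\sqrt kz_g\ge2$.

**Step 2: a tree of blocks.** Put $R_j=2^{j/(1+\mu)}$. Split a vector $X$ of $2^j$ blocks into halves $X',X''$, with last coordinates $y',y''$. With $\alpha=a(y'/R_j)$ and $M_{j-1}=\sup V_{j-1}$, define

$$V_j=(1-\alpha)V_{j-1}(X')+\alpha\big(M_{j-1}+V_{j-1}(X'')\big)+R_jb(y'/R_j)+R_jb(y''/R_j),$$

$$D^i_j=(1-\alpha)D^i_{j-1}(X')+\alpha D^i_{j-1}(X'').$$

By induction, $\sum_iD^i_j=0$, and $V_j$ is nonnegative and nondecreasing in every coordinate.

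Since $M_j\le2M_{j-1}+CR_j$, we have $M_j\le C_\mu2^j=C_\mu R_j^{1+\mu}$. Lemma A.4 then shows inductively that $\|\nabla V_j\|\le C_\mu R_j^\mu$, and that $\nabla V_j$ has modulus

$$C_\mu\sum_{j'\le j}R_{j'}^\mu\min\{1,u/R_{j'}\}\le C_\mu\min\{u,u^\mu\}.$$

Similarly, $|D^i_j|\le C\sqrt k$. Because $\sum_j1/R_j\le C$, Lemma A.4 bounds both the gradient of $D^i_j$ and its Lipschitz constant by $C\sqrt k$.

**Step 3: an unfinished tree has a large gradient.** We claim that if the last coordinate of $X$ is at most $2R_j$, then

$$\sum_{c:\,X_c\le2R_j}\big(\partial_cV_j(X)+(X_c)_-\big)^2\ge\frac14.\tag{4}$$

Let $j=0$. If the gate equals $1$, then either $\partial_yV_0=1$ or $y_-\ge2$. Otherwise, more than $k/4$ coordinates satisfy $\sqrt kz_g<2$. Each has $\partial_{z_g}V_0\ge k^{-1/2}$ or $(z_g)_-\ge2k^{-1/2}$. This proves (4).

Let $j\ge1$. If $y'$ or $y''$ lies in $[R_j,2R_j]$, its $b$-term gives a partial derivative of at least $1$. Otherwise $y''<R_j\le2R_{j-1}$, and there are two cases.

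- If $y'<R_j$, then $\alpha=0$ and the induction hypothesis applies to $X'$.
- If $y'>2R_j$, then $\alpha=1$ and it applies to $X''$.

All remaining contributions to the partial derivatives are nonnegative, so (4) follows.

**Step 4: what one client can see.** Write $V,D^i,\bar R$ for $V_j,D^i_j,R_j$ at $j=\log_2N$. Number the blocks $(z_s,y_s)$ by $s=1,\dots,N$.

Let a coordinate set $A$ consist of all blocks before $s$ and at most $k/2$ coordinates of $z_s$, including $z_{s,g(i)}$. Let $X_A$ be $X$ with the other coordinates set to zero. We claim that

$$(V+D^i)(X)=(V+D^i)(X_A)\quad\text{if }|X_c|<\frac1{2\sqrt k}\text{ for all }c\notin A.\tag{5}$$

Unrolling the recursion gives

$$V+D^i=E(y)+\sum_{s'}\pi_{s'}(y)\,(V_0+D^i_0)(z_{s'},y_{s'}).$$

Here $E$ and the weights $\pi_{s'}$ depend on $y$ only through terms $a(y_{s''}/R_j)$ and $b(y_{s''}/R_j)$. These terms vanish for $s''\ge s$.

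For $s'\ge2$, the weight $\pi_{s'}$ contains a factor $a(y_{s'-1}/R_j)$, from the split separating blocks $s'-1$ and $s'$. Hence all blocks after $s$ drop out.

In block $s$ the gate is zero. Each $z_{s,g}$ outside $A$ then enters only through $k^{-1}\phi(\sqrt kz_{s,g})-k^{-1/2}\phi(z_{s,g})$, which is constant on the stated range. This proves (5). The condition in (5) is open, so the gradients agree too.

**Step 5: embedding.** Let $\bar d=N(k+1)$, and let $\iota:[\bar d]\to[d]$ be a uniformly random injection. Choose

$$R\ge\max\Big\{8\bar R\sqrt{\bar d},\ \sup_X|\langle\nabla V(X),X\rangle|\Big\}.$$

The supremum is finite because $\partial_cV$ is bounded and vanishes for $|X_c|>3\bar R$. Put $\chi(x)=1-a(\|x\|/(2R))$ and

$$F_i(x)=H(\|x_-\|)+H\big(\max\{\|x\|-R,0\}\big)-\chi(x)\,(V+D^i)(x_\iota).$$

The first two terms are Moreau envelopes of distances to convex sets. Their gradients are therefore bounded by $1$ and are $1$-Lipschitz. Step 2 and Lemma A.4, applied to the cutoff, give properties 1–3.

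We next show that

$$\|\nabla F(x)\|\ge1/4\quad\text{if }\|x\|\ge2R\text{ or }x_{\iota(y_N)}\le2.\tag{6}$$

If $\|x\|\ge2R$, the first term and the derivative of the cutoff contribute nonnegatively to $\langle\nabla F(x),x\rangle$. The second term contributes $\|x\|$, and the rest is at least $-R$. So $\|\nabla F(x)\|\ge1/2$.

If $\|x\|<2R$, then for some $0\le\lambda\le1/R$,

$$-\nabla F(x)=\nabla_xV(x_\iota)+\frac{x_-}{\max\{1,\|x_-\|\}}-\lambda x.$$

When $\|x_-\|\ge1$, all three terms are nonnegative on the negative coordinates of $x$, so the norm is at least $1$. Otherwise, restrict to the coordinates in (4). The last term lowers each of them by at most $2\bar R/R$. The norm is then at least $1/2-2\bar R\sqrt{\bar d}/R\ge1/4$. This proves (6).

**Step 6: hiding.** Condition on the active sets and the algorithm's randomness. Divide the rounds into $N$ phases of length $\beta_k$.

For a query by client $i$ in phase $s$, let $A$ contain all blocks before $s$. Add the coordinates of $z_s$ belonging to the groups of $i$ and of the clients active in earlier rounds of this phase. At most $(\beta_k-1)n+1\le k/2$ coordinates are added.

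Simulate the algorithm by answering this query with $(x_\iota)_A$ in place of $x_\iota$. Every answer available to this client used a subset of $A$. So its query depends on $\iota$ only through $\iota|_A$.

If $\|x\|>3R$, the simulated and true answers agree because $\chi$ vanishes near $x$. Otherwise, at most $36kR^2$ coordinates of $x$ have magnitude at least $1/(2\sqrt k)$. Given $\iota|_A$, the probability that $\iota$ maps some $c\notin A$ to one of them is at most

$$\frac{36kR^2\bar d}{d-\bar d}.$$

Outside this event, (5) shows that the answers agree.

The simulated output does not use $\iota(y_N)$. By the same count, it satisfies the hypothesis of (6) except with the same probability. Take a union bound over at most $nN\beta_kQ+1$ points, and choose $d$ large. With probability at least $1-p$, the true and simulated runs coincide and (6) applies. This proves property 4. ∎

#### A.2.2 Proof of the Theorem

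We construct random instances. Averaging then gives a fixed one.

**Case 1: $\mathbb P(\tau>T)\ge3/4$.** Work in dimension one, with

$$f_i(x)=2\epsilon\rho_0H(x/\rho_0)+(\vartheta+\xi_i-\bar\xi)x.$$

Here $\vartheta$ is uniform on $\{-\epsilon,\epsilon\}$, the $\xi_i$ are independent $\mathcal N(0,S^2)$ variables, and $\bar\xi$ is their average. Each $h_i$ is constant, and the gap is $\epsilon\rho_0/4$. Each $f_i'$ has modulus $\min\{2\epsilon u/\rho_0,4\epsilon\}\le4\psi(u)$.

On any proper subset of clients, the vector $(\xi_i-\bar\xi)$ has nonsingular covariance proportional to $S^2$. As $S\to\infty$, the laws of those clients' losses under the two signs therefore converge in total variation.

At every point, one of the two signs gives $|f'|\ge\epsilon$. So the algorithm fails with probability at least $3/8-o(1)$, which exceeds $1/3$ for large $S$. Dividing the losses by $8$ gives both (a) and (b).

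**Case 2: $\mathbb P(\tau\le T)>1/4$.** Then $T\ge m/n$. Considering independent runs of $T$ rounds shows that $\bar\tau\le4T$. For $c\le1/8$, the hypothesis on $T$ thus gives

$$T\le2c\,\Delta\Lambda/\epsilon.\tag{7}$$

Take $\nu=1$ for part (a), and put $\mu=\min\{\nu,1/2\}$ in both parts. We first assume $\Gamma/n\ge1/\rho_0$.

**Selecting scales.** Discard the levels with $\gamma_l^2<4^l\Gamma^2/(4m)$. Their squares sum to at most $\Gamma^2/3$.

Group the remaining levels by the integer part of $\log_2(2^l/\rho_l)$, and keep the largest level in each group. Call the resulting set $\mathcal L$. In a group with largest level $l'$, we have $\gamma_l\le2\cdot2^{l-l'}\gamma_{l'}$. Hence

$$\sum_{l\in\mathcal L}\gamma_l^2\ge\frac3{16}\cdot\frac23\,\Gamma^2=\frac{\Gamma^2}8.\tag{8}$$

We also have

$$\sum_{l\in\mathcal L}2^l\epsilon\min\{1,u/\rho_l\}\le\min\{5\psi(u),\,3\epsilon u/\rho_0\}.\tag{9}$$

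Indeed, each term is at most $\psi(u)$ by concavity and monotonicity. The terms with $\rho_l\le u$ sum to at most twice their maximum. The slopes $2^l/\rho_l$ lie in distinct dyadic intervals, so the other terms sum to at most three times their maximum. The second bound follows in the same way from $2^l/\rho_l\le1/\rho_0$.

**Combining scales.** For $l\in\mathcal L$, put

$$\epsilon_l=\frac{\epsilon\gamma_l}\Gamma,\qquad K_l=\frac{4^l\Gamma^2}{\gamma_l^2}\in[1,4m],\qquad k_l=\max\{2,\lceil K_l/4\rceil\}.$$

Then $2\le k_l\le m$ and $K_l/4\le k_l\le2K_l$.

Let $N_l$ be the least power of two with $N_l\beta_{k_l}\ge T$. Since $k_l/(4n)\le\beta_{k_l}\le m/n\le T$, we have $N_l\le32nT/K_l$.

Take independent instances $F^{(l)}$ from Lemma A.5, with parameters $k_l,N_l$ and $p=1/(2|\mathcal L|)$. Place them on orthogonal coordinate spaces and define

$$f_i(x)=\sum_{l\in\mathcal L}\epsilon_l\rho_l\,F_i^{(l)}\big(x^{(l)}/\rho_l\big).$$

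*Gap.* We have $\epsilon_l\rho_l/K_l=\epsilon\gamma_l^2/\Gamma^3$ and $\Lambda\le2\Gamma/n$. The gap is therefore at most

$$C_\mu\sum_l\epsilon_l\rho_lN_l\le C_\mu\frac{nT\epsilon}\Gamma\le C_\mu\frac{T\epsilon}\Lambda.$$

By (7), this is at most $\Delta$ when $c$ is small.

*Regularity.* Since $\epsilon_l\sqrt{k_l}\le\sqrt2\,2^l\epsilon$, inequality (9) shows that each $h_i$ has modulus $C\min\{\psi(u),\epsilon u/\rho_0\}$. Since $\rho_l\ge2^l\rho_0$, the gradient $\nabla f$ has modulus

$$C_\mu\sum_l\epsilon_l(u/\rho_l)^\nu\le C_\mu\,\epsilon\,(u/\rho_0)^\nu.$$

In part (b), $\epsilon(u/\rho_0)^\nu=\psi(u)$. Multiplying all losses by a small constant depending only on $\nu$ therefore gives Assumption 1 together with (a) or (b).

*Hardness.* Conditional on the other summands, the algorithm is an algorithm for $F^{(l)}$ with the same query budget. Apply property 4 and a union bound over $\mathcal L$. With probability at least $1/2$, before the last rescaling, (8) gives

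$$\|\nabla f(\hat w)\|^2\ge\frac1{16}\sum_{l\in\mathcal L}\epsilon_l^2\ge\frac{\epsilon^2}{128}.$$

Finally, suppose $\Gamma/n<1/\rho_0$. Use the single summand $l=0$, with $\epsilon_0=\epsilon$, $k_0=2$ and $N_0$ the least power of two that is at least $T$. Its gap is at most $C_\mu T\epsilon\rho_0\le2C_\mu T\epsilon/\Lambda$. The regularity and hardness arguments are unchanged. Decreasing $c$ completes the proof. ∎
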